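\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill\rule{2.3mm}{2.3mm}\medskip}

\title{CVaR Constraints Select Kantorovich Potentials\\ in Generalized Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized Bayesian game, a player who shares a resource with a privately informed rival does not know how much of the resource is left. Tao and Xu proposed to replace the requirement that the resource never be overdrawn by a conditional value-at-risk (CVaR) constraint. In this paper, we ask which equilibria of the original game survive as the risk levels tend to zero. We consider two players with $d$-dimensional, possibly correlated types and a capacity which satisfies the nondegenerate twist condition of optimal transport. Although the original game can have an infinite-dimensional set of equilibria, we prove that every limit of CVaR equilibria is a pair of Kantorovich potentials for a partial transport problem between the two type distributions, weighted by the risk levels. Under a contraction condition, the limit is unique, up to a constant transfer when the weights are equal. We also determine how conservative the CVaR constraint is in equilibrium. For a scarce resource and a common risk level $\beta$, the resource is overdrawn with probability $(d/(d+2))^{d/2}\beta+o(\beta)$, and the law of the types given this event converges to the optimal transport plan. No regularity of the transport map is required. Finally, we show that without the twist condition, CVaR constraints and chance constraints can select opposite extreme equilibria.
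\end{abstract}

\textbf{MSC codes.} 91A27, 91A10, 90C15, 49Q22

\section{Introduction}

In a Bayesian game \cite{Har}, each player observes its own type and acts on a conditional belief about the types of the others. When types vary continuously, an equilibrium is a profile of response functions. Its existence and uniqueness have been studied by Meirowitz \cite{Mei}, Guo et al.~\cite{GXZ} and Su and Xu \cite{SX}, among others. Tao and Xu \cite{TX} introduced the generalized Bayesian Nash equilibrium (GBNE), in which the rivals' response functions also determine which actions are feasible. They proved existence of a continuous GBNE and observed that a shared resource can destroy uniqueness, even in a strictly monotone game. The more recent uniqueness and convergence theorems for risk-averse Bayesian games in \cite{TX2} concern risk measures in the objectives, with uncoupled feasible sets.

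A shared constraint needs an interpretation under private information. The literal one is that it must hold for every type of the rival, and we call the resulting equilibria \emph{robust}. Since this is a semi-infinite constraint, Tao and Xu \cite[Example 2.3]{TX} pass to a chance constraint with risk level $\beta$, and then to its CVaR approximation \cite{NS}. In their experiments they decrease $\beta$ and record violation probabilities noticeably smaller than $\beta$. One might expect a small $\beta$ simply to recover the robust model. However, the robust model can have an infinite-dimensional family of equilibria (Example \ref{ex:cournot} below). Which of them does the CVaR model approximate, and how much risk do the players really take?

Equilibrium selection by perturbing a shared constraint goes back to Nash's smoothing of the demand game \cite{Nash}. In generalized Nash games, one usually selects by prescribing the ratios of the players' multipliers \cite{Ros}, sometimes followed by a secondary objective \cite{BAG}. The selection found here is of another kind: the action of one type is determined by a transport problem involving all types of both players.

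The closest mathematical work concerns regularized optimal transport, where the minimum in the $c$-transform is replaced by a soft minimum \cite{DG}. Convergence to Kantorovich potentials is known for entropic regularization \cite{Ber,NW} and quadratic regularization \cite{Nutz}. For the latter, Gonz\'alez-Sanz and Nutz \cite{GN} recently obtained ellipsoidal local profiles, under assumptions which make the unregularized potentials $C^3$ up to the boundary. In these problems, and in transport with capacity constraints \cite{KMS}, the potentials maximize one concave functional, and a single coupling enters the equations for both marginals. The CVaR game lacks this structure. Each player tests the constraint against its own worst-case distribution, and the two need not be conditionals of a common coupling. Section \ref{sec:examples} shows that this difference can change the limit.

This paper makes three contributions.

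\begin{enumerate}
\item[(a)] \textbf{Selection by optimal transport.} Under a nondegenerate twist condition, we prove that CVaR equilibria converge uniformly, along subsequences, to dual solutions of a partial transport problem of the type studied in \cite{CM,Fig} (Theorem \ref{thm:main}). The utilities and the correlation of types enter this problem only through the players' demands for the resource. If demands are contractive, the limit is unique, up to a constant transfer when the risk levels are asymptotically equal (Theorem \ref{thm:unique}).

\item[(b)] \textbf{Exact asymptotics of the violation probability.} Under either of two additional conditions, we show that a constrained type uses asymptotically the fraction
\[
\kappa_d:=\Big(\frac{d}{d+2}\Big)^{d/2}
\]
of its risk level, and that violations are distributed according to the optimal plan (Theorem \ref{thm:risk}). This fraction is $1/\sqrt3$ for $d=1$, is $1/2$ for $d=2$, and decreases to $1/e$.

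\item[(c)] \textbf{CVaR versus chance constraints.} For independent types, we show that chance constraints lead to the transport solution without the twist condition. We then give a game where chance constraints select the split $(20,30)$, whereas their CVaR approximations select $(30,20)$.
\end{enumerate}

Results (a) and (b) come from one linear mean value inequality, which is obtained by eliminating the rival's strategy. Two known ideas are involved. One is the transport proof of the isoperimetric inequality and of its stability \cite{FMP}. The other is the representation of the Monge--Amp\`ere operator as an infimum of linear averaging operators \cite{BCMR,CS}. Our results are limited to two players and one resource, and we do not obtain a rate of convergence for the strategies.

Section \ref{sec:model} sets up the model. Section \ref{sec:conv} treats existence, convergence and uniqueness of the limit. Section \ref{sec:risk} computes the violation probability, and Section \ref{sec:examples} contains the examples.

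\section{The model}\label{sec:model}

We use the notation of \cite{TX} with two players. Player $i\in\{1,2\}$ has a type $\theta_i\in\Theta_i\subset\R^{d_i}$, claims an amount $a_i\in\mathbb A_i:=[0,\bar a_i]$ of a resource, and receives utility $u_i(a_i,a_{-i},\theta)$. The profile $\theta\in\Theta:=\Theta_1\times\Theta_2$ has law $\eta$, with marginals $\eta_i$ and conditionals $\eta(\cdot|\theta_i)$. The shared constraint is
\[
a_1+a_2\le R(\theta).
\]
Let $\mathcal F$ be the set of pairs of Borel functions $f_i:\Theta_i\to\mathbb A_i$, with $\|f\|_\infty:=\max_i\sup|f_i|$, and let $\mathcal C$ be the subset of continuous pairs. The \emph{slack} of $f$ is
\[
S_f(\theta):=R(\theta)-f_1(\theta_1)-f_2(\theta_2).
\]
We often write $(x,y)$ for $(\theta_1,\theta_2)$, and we state symmetric facts for player 1 only.

\begin{assumption}\label{as:basic}
(a) Each $\Theta_i$ is convex and compact with non-empty interior, and $\eta$ has a continuous positive density $p$ on $\Theta$, with marginal densities $p_i$. (b) Each $u_i$ is continuous, and is strictly concave in $a_i$. (c) $R$ is $C^2$ in a neighborhood of $\Theta$, and $R\ge\max\{\bar a_1,\bar a_2\}$ on $\Theta$.
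\end{assumption}

\begin{assumption}[Nondegenerate twist]\label{as:twist}
We have $d_1=d_2=d$ and $\det R_{xy}\neq0$ on $\Theta$. The map $\nabla_xR(x,\cdot)$ is injective on $\Theta_2$ for every $x$, and $\nabla_yR(\cdot,y)$ is injective on $\Theta_1$ for every $y$.
\end{assumption}

Assumption \ref{as:basic} is in force throughout. Its last inequality makes the zero action feasible. For $d=1$, Assumption \ref{as:twist} just says that $R_{xy}$ does not vanish.

\subsection{GBNE with CVaR constraints}

Let $\rho_i(a_i,f,\theta_i):=\int u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,d\eta(\theta_{-i}|\theta_i)$.

\begin{definition}[$\beta$-GBNE and robust GBNE]
Let $\beta=(\beta_1,\beta_2)\in(0,1)^2$. A pair $f\in\mathcal F$ is a $\beta$-GBNE if, for all $i$ and $\theta_i$, the action $f_i(\theta_i)$ maximizes $\rho_i(\cdot,f,\theta_i)$ over $\mathbb A_i$ subject to
\begin{equation}\label{eq:cvar}
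\mathrm{CVaR}_{1-\beta_i}\big(a_i+f_{-i}(\theta_{-i})-R(\theta)\,\big|\,\theta_i\big)\le0.
\end{equation}
It is a robust GBNE if the same holds with \eqref{eq:cvar} replaced by $a_i+f_{-i}(\theta_{-i})\le R(\theta)$ for all $\theta_{-i}$.
\end{definition}

Let $\mathcal P_i^\beta(\theta_i)$ be the set of probability measures $\sigma\le\eta(\cdot|\theta_i)/\beta_i$. The CVaR in \eqref{eq:cvar} is the largest expectation over this set \cite[Section 4.4]{FS}. Define
\begin{gather*}
b_i[f](\theta_i):=\arg\max_{a_i\in\mathbb A_i}\rho_i(a_i,f,\theta_i),\\
Q_i^\beta[f](\theta_i):=\min_{\sigma\in\mathcal P^\beta_i(\theta_i)}\int(R-f_{-i})\,d\sigma,\qquad
Q_i^0[f](\theta_i):=\inf_{\theta_{-i}}(R-f_{-i}).
\end{gather*}
We call $b_i[f]$ the \emph{demand} of player $i$. By strict concavity, $f$ is a $\beta$-GBNE if and only if
\begin{equation}\label{eq:fixed}
f_i=\min\{b_i[f],Q_i^\beta[f]\},\qquad i=1,2.
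\end{equation}
The same equation with $\beta=0$ describes the robust GBNEs.

A minimizer $\sigma$ in $Q_1^\beta[f](x)$ is called a \emph{tail measure} at $x$. It has a \emph{threshold} $t$ with
\[
\eta(S_f<t\,|\,x)\le\beta_1\le\eta(S_f\le t\,|\,x),
\]
such that $\sigma$ equals $\eta(\cdot|x)/\beta_1$ on $\{S_f(x,\cdot)<t\}$ and vanishes on $\{S_f(x,\cdot)>t\}$. At a $\beta$-GBNE we have $t\ge\int S_f(x,\cdot)\,d\sigma\ge0$, and hence
\begin{equation}\label{eq:viol}
\eta(S_f<0\,|\,x)=\beta_1\,\sigma(S_f(x,\cdot)<0)\le\beta_1 .
\end{equation}

\subsection{Kantorovich equilibrium}

For weights $w=(w_1,w_2)\in(0,\infty)^2$ and a continuous pair $b=(b_1,b_2)$, consider the following linear program over real-valued continuous functions:
\begin{equation}\label{eq:K}
\max_{g_1,g_2}\ \sum_{i=1}^2w_i\int g_i\,d\eta_i\qquad
\text{s.t.}\quad g_1(x)+g_2(y)\le R(x,y),\quad g_1\le b_1,\quad g_2\le b_2.
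\end{equation}
Associated with it is a partial transport problem over measures $\nu\ge0$ on $\Theta$, whose marginals we denote by $\nu_i$:
\begin{equation}\label{eq:P}
\max_\nu\ \int\big(b_1(x)+b_2(y)-R(x,y)\big)\,d\nu\qquad\text{s.t.}\quad\nu_1\le w_1\eta_1,\quad\nu_2\le w_2\eta_2.
\end{equation}

\begin{definition}[Kantorovich equilibrium]
A pair $f\in\mathcal C$ is a $w$-Kantorovich equilibrium if it solves \eqref{eq:K} with $b=b[f]$.
\end{definition}

Every solution $g$ of \eqref{eq:K} satisfies $g_i=\min\{b_i,Q_i^0[g]\}$, since otherwise $g_i$ could be raised. Thus a Kantorovich equilibrium is a robust GBNE.

For $f\in\mathcal C$, define the \emph{contact set} and the sets of \emph{rationed types} by
\[
\Gamma:=\{\theta:S_f(\theta)=0\},\qquad U_i:=\{\theta_i:f_i(\theta_i)<b_i[f](\theta_i)\}.
\]
The resource is \emph{scarce at $f$} if $b_1[f](x)+b_2[f](y)>R(x,y)$ on $\Theta$. The next proposition is the usual complementary slackness criterion.

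\begin{proposition}[A sufficient condition]\label{prop:cert}
Let $f\in\mathcal C$ satisfy $S_f\ge0$ and $f\le b[f]$. Assume that a measure $\nu\ge 0$ satisfies
\begin{equation}\label{eq:cert}
\nu(\Theta\setminus\Gamma)=0,\qquad\nu_i\le w_i\eta_i,\qquad\nu_i=w_i\eta_i\ \text{on }U_i,\qquad i=1,2.
\end{equation}
Then:
\begin{itemize}
\item[(i)] $f$ is a $w$-Kantorovich equilibrium, and $\nu$ solves \eqref{eq:P} with $b=b[f]$.
\item[(ii)] If the resource is scarce at $f$, then $\nu(\Theta)=\min\{w_1,w_2\}$. If also $w=(1,1)$, then $\nu$ is an optimal transport plan from $\eta_1$ to $\eta_2$ for the cost $R$, and $f$ is a pair of Kantorovich potentials.
\end{itemize}
\end{proposition}

\pf Part (i). Let $g$ be feasible in \eqref{eq:K}. Since $g_i\le f_i$ outside $U_i$,
\[
\sum_iw_i\int(g_i-f_i)\,d\eta_i\le\sum_i\int(g_i-f_i)\,d\nu_i=\int(g_1+g_2-R)\,d\nu\le0 .
\]
The objective of \eqref{eq:P} is at most $\sum_iw_i\int(b_i-f_i)\,d\eta_i$, and $\nu$ attains this bound.

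Part (ii). If both measures $w_i\eta_i-\nu_i$ were nonzero, adding a small multiple of their product to $\nu$ would improve \eqref{eq:P}. For $w=(1,1)$ it follows that $\nu$ has marginals $\eta_1,\eta_2$. Moreover $f_1+f_2\le R$, with equality $\nu$-a.e. \epf

\subsection{Applications}

\begin{example}[Interference]\rm
Two operators at private locations $x,y\in\R^d$ choose their levels of activity, and the admissible total grows with their distance: $R=R_0+\|x-y\|^2$. Assumption \ref{as:twist} holds, and \eqref{eq:P} is a partial transport problem with quadratic cost.
\end{example}

\begin{example}[Cournot game]\label{ex:cournot}\rm
We modify the game of \cite[Section 5]{TX}, measuring actions in units of the resource. Let $\Theta_1=[1,2]$ and $\Theta_2=[1,3]$, let $\eta$ have uniform marginals, and set
\[
u_i=\Big(100-\frac{a_1}{\theta_1}-\frac{a_2}{\theta_2}-\theta_i\Big)\frac{a_i}{\theta_i},\qquad\bar a_i=30,\qquad R=50+(\theta_1-\theta_2)^2.
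\]
Each $u_i$ increases in $a_i$, so $b_i\equiv30$. For any increasing homeomorphism $T:\Theta_1\to\Theta_2$, put
\[
f_1(x)=25+2\int_1^x(s-T(s))\,ds,\qquad f_2(y)=25+2\int_1^y(s-T^{-1}(s))\,ds .
\]
These functions take values in $[22,29]$. By Young's inequality, $S_f\ge0$ with equality exactly on the graph of $T$. Thus every such $T$ gives a different robust GBNE.
\end{example}

\section{Existence and convergence of $\beta$-GBNEs}\label{sec:conv}

The main step in this section is to compare the mass of a set of rationed types with the mass of the rival types which constrain them. We begin with a generic inequality that does not refer to the game.

\subsection{An inequality for random vectors with bounded density}

Let $\B$ be the closed unit ball of $\R^d$, $|\B|$ its volume, and $B_s(x)$ the open ball of radius $s$ about $x$. If $Z$ is uniform on $\B$, then $\E[ZZ^T]=I/(d+2)$.

We recall the theorem of Brenier and McCann \cite[Theorems 2.12 and 4.8]{V1}. Given two compactly supported probability densities $m_0,m_1$, there is a convex $\varphi$ such that $\nabla\varphi$ pushes $m_0$ to $m_1$. The map $\nabla\varphi^*$ is its inverse almost everywhere, and $m_0=m_1(\nabla\varphi)\det\nabla^2\varphi$ holds $m_0$-a.e. Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian $D^2\varphi$.

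\begin{lemma}[A transport inequality and its stability]\label{lem:iso}
Let $(\Sigma,V)$ be a bounded random vector in $\R\times\R^d$ and let $W:\B\to\R$ be continuous. Assume: (a) $\E\Sigma=0$; (b) $V$ has a density bounded by $1/|\B|$; (c) almost surely, $\Sigma+W(z)\ge V\cdot z$ for all $z\in\B$. Put
\[
\delta:=\frac1{|\B|}\int_\B W\,dz-\frac d{d+2}.
\]
Then:
\begin{itemize}
\item[(i)] $\delta\ge0$.
\item[(ii)] $|\mathbb P(\Sigma<0)-\kappa_d|\le\omega(\delta)$, where $\omega$ is a continuous, concave, nondecreasing function which depends only on $d$ and satisfies $\omega(0)=0$.
\end{itemize}
\end{lemma}

\pf Part (i). Let $\nabla\varphi$ push the uniform law on $\B$ to the law of $V$, and set $Z:=\nabla\varphi^*(V)$. Then $Z$ is uniform on $\B$, $V=\nabla\varphi(Z)$ almost surely, and $\det\nabla^2\varphi\ge1$ a.e.\ in $\B$. By the arithmetic--geometric mean inequality, $\mu:=\tr D^2\varphi-d\,dz$ is a nonnegative measure on the open ball. Testing it against $(s^2-\|z\|^2)_+/2$ and letting $s\uparrow1$ gives
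\[
\E[V\cdot Z]-\frac d{d+2}=\frac1{2|\B|}\int(1-\|z\|^2)\,d\mu .
\]
Consequently, by (a),
\begin{equation}\label{eq:deficit}
\delta=\E\big[\Sigma+W(Z)-V\cdot Z\big]+\frac1{2|\B|}\int(1-\|z\|^2)\,d\mu ,
\end{equation}
and both integrands are nonnegative.

Part (ii). A bounded function which vanishes and is continuous at $0$ has a majorant $\omega$ of the required kind. It therefore suffices to take a sequence of data with $\delta\to0$ and to prove that $\mathbb P(\Sigma<0)\to\kappa_d$. We suppress the index of the sequence.

\underline{Step 1.} We show that $V$ is close to a translate of $Z$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\nabla^2\varphi(z)$, and let $v:=\sum_l(\lambda_l-1)$, which is the density of the absolutely continuous part of $\mu$. Since $\sum_l\sqrt{\lambda_l}\ge d$, we have $\sum_l(\sqrt{\lambda_l}-1)^2\le v$, and so
\[
\sum_l|\lambda_l-1|\le v+2\sqrt{d\,v}.
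\]
The singular part of $D^2\varphi$ is positive semidefinite, so its variation is bounded by its trace. With $G(z):=\nabla\varphi(z)-z$, \eqref{eq:deficit} and the Cauchy--Schwarz inequality now give $\int(1-\|z\|)\,d|DG|\to0$. Integration along rays gives
\[
\int_\B\|G(z)-G(z/2)\|\,dz\le\int_{1/2}^1s^{-d}|DG|(s\B)\,ds\le2^d\int(1-\|z\|)\,d|DG| .
\]
Together with the Poincar\'e inequality on $\frac12\B$, this yields vectors $c$ such that $\E\|V-c-Z\|\to0$. Replacing $V$ by $V-c$ and $W(z)$ by $W(z)-c\cdot z$ changes neither the hypotheses nor the terms of \eqref{eq:deficit}. We may thus assume that $\E\|V-Z\|\to0$.

\underline{Step 2.} We identify $\Sigma$. Put $F(z):=W(z)-\|z\|^2/2$ and $\Xi:=\|Z\|^2/2-\Sigma$. By (c) and \eqref{eq:deficit},
\begin{equation}\label{eq:F}
F(z)\ge\Xi-\tfrac12\|z-Z\|^2-\|V-Z\|\quad\forall z\in\B,\qquad\E|F(Z)-\Xi|\to0 .
\end{equation}
Choose $\epsilon\to0$ such that $\|V-Z\|+|F(Z)-\Xi|\le\epsilon$ and (c) hold on an event of probability at least $1-\epsilon$. The set $K$ of values taken by $Z$ on this event is $o(1)$-dense in $\B$, and
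\[
F(z)\ge F(\zeta)-\tfrac12\|z-\zeta\|^2-\epsilon\qquad\forall\zeta\in K,\ z\in\B .
\]
Fix an integer $n$. Eventually, any $\zeta\in K$ can be joined to any $z\in\B$ by $n$ steps of length at most $3/n$, with all intermediate points in $K$. Hence $F(z)\ge F(\zeta)-9/(2n)-n\epsilon$. As $n$ is arbitrary, $\sup_KF-F_*\to0$, where $F_*:=\min_\B F$. Taking $z\in K$ close to $Z$ in \eqref{eq:F}, we find
\[
F_*-|F(Z)-\Xi|\le\Xi\le F_*+o(1)+\|V-Z\| .
\]
Thus $\E|\Xi-F_*|\to0$. Since $\E\Xi=d/(2(d+2))$, it follows that
\[
\E\Big|\Sigma-\frac12\Big(\|Z\|^2-\frac d{d+2}\Big)\Big|\to0 .
\]
The law of $\|Z\|$ has no atoms, so $\mathbb P(\Sigma<0)\to\mathbb P(\|Z\|^2<d/(d+2))=\kappa_d$. \epf

\subsection{Existence and compactness}

Existence follows from Schauder's theorem, as in \cite{Mei,TX}. We need a modulus of continuity which does not deteriorate as $\beta\to0$.

\begin{proposition}[Existence and uniform equicontinuity]\label{prop:exist}\
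\begin{itemize}
\item[(i)] A $\beta$-GBNE exists for every $\beta\in(0,1)^2$. The set of all $\beta$-GBNEs, for all $\beta$, is a relatively compact subset of $\mathcal C$.
\item[(ii)] Let $\beta^k\to0$, and let $f^k$ be $\beta^k$-GBNEs converging to $f$. Then $f$ is a robust GBNE, and the thresholds satisfy $t^k(x)-\min_yS_{f^k}(x,y)\to0$ uniformly in $x$.
\end{itemize}
\end{proposition}

\pf Part (i). Given $\epsilon>0$, compactness provides $m>0$ such that the midpoint concavity inequality for $u_i$ holds with gap at least $m$ whenever the two actions differ by at least $\epsilon$. The same is then true of $\rho_i$. Hence an action at distance at least $\epsilon$ from $b_i[f](\theta_i)$ loses at least $2m$. Since $\rho_i$ is uniformly continuous on $\mathbb A_i\times\mathcal F\times\Theta_i$, the demand is uniformly continuous on $\mathcal F\times\Theta_i$.

If $x,x'$ are sufficiently close, then $\eta(\cdot|x)\le(1+\epsilon)\eta(\cdot|x')$. For $\sigma\in\mathcal P_1^\beta(x)$, the measure $\sigma/(1+\epsilon)$ can then be completed to an element of $\mathcal P_1^\beta(x')$ by adding mass at most $\epsilon$. As $0\le R-f_2\le\|R\|_\infty$,
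\[
Q_1^\beta[f](x')\le Q_1^\beta[f](x)+\epsilon\|R\|_\infty+\|R(x',\cdot)-R(x,\cdot)\|_\infty .
\]
Also, $Q_i^\beta$ is $1$-Lipschitz in $f$. The right side of \eqref{eq:fixed} is therefore continuous in $f$, and it takes values in an equicontinuous subset of $\mathcal C$ which does not depend on $\beta$. The Arzel\`a--Ascoli and Schauder theorems give (i).

Part (ii). By equicontinuity and Assumption \ref{as:basic} (a), the set where $S_{f^k}(x,\cdot)$ is within $\epsilon$ of its minimum has conditional probability bounded away from zero, uniformly in $k$ and $x$. This bound eventually exceeds $\beta_1^k$, which proves the claim about thresholds. Hence $Q_i^{\beta^k}[f^k]\to Q_i^0[f]$ uniformly, and we can pass to the limit in \eqref{eq:fixed}. \epf

\subsection{Convergence to a Kantorovich equilibrium}

In this subsection and in Section \ref{sec:risk}, Assumption \ref{as:twist} holds and we fix $\beta^k$-GBNEs $f^k$ such that
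\begin{equation}\label{eq:seq}
\beta^k\to0,\qquad\beta_1^k/\beta_2^k\to w_1/w_2,\qquad\|f^k-f\|_\infty\to0 .
\end{equation}
Let $r_k:=(\beta^k_1/w_1)^{1/d}$, so that $\beta_i^k/r_k^d\to w_i$. The sets $\Gamma$ and $U_i$ refer to $f$. We write $b_i:=b_i[f]$, $S^k:=S_{f^k}$ and
\[
e_i^k(\theta_i):=\Big|\frac{\eta(S^k<0\,|\,\theta_i)}{\beta_i^k}-\kappa_d\Big|\in[0,1].
\]

We first collect some standard facts about $q_i:=Q_i^0[f]$. This function is Lipschitz and semiconcave, and $f_i=\min\{b_i,q_i\}$. Let $D_i$ be the set of interior points at which $q_i$ is differentiable; it has full measure. For $x\in D_1$, any minimizer $y$ of $S_f(x,\cdot)$ satisfies
\begin{equation}\label{eq:foc}
\nabla q_1(x)=\nabla_xR(x,y).
\end{equation}
The minimizer is therefore unique. We denote it by $T_1(x)$. By compactness, $T_1$ is continuous on $D_1$. If $(x,y)\in\Gamma$ and $x\in D_1$, then $y=T_1(x)$. Conversely, $(x,T_1(x))\in\Gamma$ for $x\in U_1\cap D_1$.

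Call $x_0\in D_1$ \emph{regular} if $q_1$ has a second-order Taylor expansion at $x_0$ with Hessian $\nabla^2q_1(x_0)$, the gradient has the corresponding first-order expansion along $D_1$, and
\begin{equation}\label{eq:leb}
\big|D^2q_1-\nabla^2q_1(x_0)\,dx\big|(B_s(x_0))=o(s^d).
\end{equation}
Almost every point is regular, by Alexandrov's theorem \cite[Theorem 14.25]{V2} and differentiation of measures. At a regular point, put $y_0:=T_1(x_0)$ and
\[
H_1:=R_{xx}(x_0,y_0)-\nabla^2q_1(x_0).
\]
This matrix is positive semidefinite because $R(\cdot,y_0)-q_1$ is minimal at $x_0$. By \eqref{eq:foc} and the inverse function theorem, $T_1$ is differentiable at $x_0$ along $D_1$, with $DT_1(x_0)=-R_{xy}(x_0,y_0)^{-1}H_1$. Define
\[
J_1(x_0):=\frac{w_2\,p_2(y_0)\,|\det DT_1(x_0)|}{w_1\,p_1(x_0)} .
\]
The objects $T_2,H_2,J_2$ are defined symmetrically. Our aim is to prove that $J_1\ge1$ on $U_1$.

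Fix a regular point $x_0$ and define $\alpha,\ell>0$ by
\[
\alpha:=\frac{w_2\,p_2(y_0)}{|\B|\,p(x_0,y_0)},\qquad
\ell^d:=\frac{w_1\,p_1(x_0)\,\alpha\,|\det R_{xy}(x_0,y_0)|}{|\B|\,p(x_0,y_0)} .
\]
Then $\alpha^2\det H_1=\ell^dJ_1(x_0)$. Let $\epsilon\in(0,1)$, and let $A$ be a symmetric positive definite matrix with $\det A=\alpha$. Put
\[
\tau_k:=(1+\epsilon)r_k,\qquad\ell_\epsilon:=\frac{\ell}{1+2\epsilon},\qquad M:=AR_{xx}(x_0,y_0)A .
\]
With $Z,Z'$ independent and uniform on $\B$, define
\begin{align*}
L_k\phi(x)&:=\tau_k^{-2}\big(\E\,\phi(x+\tau_kA(Z+Z'))-\phi(x)\big),\\
\delta_k(x)&:=\frac1{\ell_\epsilon}\Big(\frac{\tr M}{d+2}+\epsilon-L_kf_1^k(x)\Big)-\frac d{d+2},\\
\Lambda(A,\epsilon)&:=\frac1{\ell_\epsilon}\Big(\frac{\tr(AH_1A)}{d+2}+\epsilon\Big)-\frac d{d+2}.
\end{align*}
The operator $L_k$ is linear and symmetric, and $L_k\phi\to\tr(A\nabla^2\phi A)/(d+2)$ locally uniformly for $\phi\in C^2$. Since $\inf_{\det A=\alpha}\tr(AH_1A)=d(\alpha^2\det H_1)^{1/d}$, also when $H_1$ is singular,
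\begin{equation}\label{eq:inf}
\inf_{A,\epsilon}\Lambda(A,\epsilon)=\frac d{d+2}\big(J_1(x_0)^{1/d}-1\big).
\end{equation}

The next lemma eliminates player 2's strategy. It uses only the feasibility of that strategy.

\begin{lemma}[Mean value inequality]\label{lem:mean}
Fix $x_0,A,\epsilon$ as above. For all large $k$ and all $x$ in a fixed neighborhood of $x_0$ such that $f_1^k(x)<b_1[f^k](x)$,
\[
\delta_k(x)\ge0\qquad\text{and}\qquad e_1^k(x)\le\omega(\delta_k(x)).
\]
\end{lemma}

\pf All limits in this proof are taken as $(k,x)\to(\infty,x_0)$. Let $Y$ be distributed according to a tail measure of $f^k$ at $x$. By Proposition \ref{prop:exist} (ii), every cluster point of the sets $\{y:S^k(x,y)\le t^k(x)\}$ minimizes $S_f(x_0,\cdot)$. These sets, which contain the support of $Y$, therefore shrink to $y_0$. We apply Lemma \ref{lem:iso} to
\begin{gather*}
\Sigma:=\frac{S^k(x,Y)}{\ell_\epsilon\tau_k^2},\qquad V:=-\frac{A\nabla_xR(x,Y)}{\ell_\epsilon\tau_k},\\
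W(z):=\frac1{\ell_\epsilon}\Big(\tfrac12\E\big[(z+Z')^TM(z+Z')\big]+\epsilon-\frac{\E f_1^k(X_z)-f_1^k(x)}{\tau_k^2}\Big),
\end{gather*}
where $X_z:=x+\tau_kA(z+Z')$.

Condition (a) holds because $f_1^k(x)=Q_1^{\beta^k}[f^k](x)$ by \eqref{eq:fixed}.

For condition (b), Assumption \ref{as:twist} and a change of variables bound the density of $V$ by the supremum, over $y$ in the support of $Y$, of
\[
\frac{p(x,y)}{\beta_1^k\,p_1(x)}\cdot\frac{(\ell_\epsilon\tau_k)^d}{\alpha\,|\det R_{xy}(x,y)|}.
\]
This supremum tends to $|\B|^{-1}\big((1+\epsilon)/(1+2\epsilon)\big)^d<|\B|^{-1}$.

For condition (c), note that $X_z$ takes values close to the interior point $x_0$. On its support, its density is
\[
\frac1{|\B|\alpha\tau_k^d}=\frac1{(1+\epsilon)^d}\cdot\frac{p(x_0,y_0)}{w_2r_k^d\,p_2(y_0)} .
\]
Hence its law eventually belongs to $\mathcal P_2^{\beta^k}(y)$ for all $z\in\B$ and all $y$ near $y_0$. Since $f_2^k\le Q_2^{\beta^k}[f^k]$, we have $\E S^k(X_z,y)\ge0$ for such $z$ and $y$. Taylor's formula in the first variable of $R$ and continuity of $R_{xx}$ then give
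\begin{align*}
0\le\E S^k(X_z,y)\le{}&S^k(x,y)+\tau_kAz\cdot\nabla_xR(x,y)+\frac{\tau_k^2}2\E\big[(z+Z')^TM(z+Z')\big]\\
&+\epsilon\tau_k^2-\big(\E f_1^k(X_z)-f_1^k(x)\big).
\end{align*}
Setting $y=Y$ and dividing by $\ell_\epsilon\tau_k^2$ gives (c).

The number $\delta$ of Lemma \ref{lem:iso} equals $\delta_k(x)$, and $|\mathbb P(\Sigma<0)-\kappa_d|=e_1^k(x)$ by \eqref{eq:viol}. \epf

Because $L_k$ is linear, uniform convergence of $f^k$ suffices for passing to the limit. Fix a smooth probability density $\chi$ with compact support in $B_1(0)$, and put $\chi_s(x):=s^{-d}\chi((x-x_0)/s)$.

\begin{lemma}[Jacobian inequality]\label{lem:jac}
At every regular point $x_0\in U_1$ we have $J_1(x_0)\ge1$. If $J_1(x_0)=1$, then
\begin{equation}\label{eq:avg}
\lim_{s\to0}\ \limsup_{k\to\infty}\int\chi_s\,e_1^k\,dx=0 .
\end{equation}
\end{lemma}

\pf On a small ball about $x_0$ we have $f_1=q_1$, and $f_1^k<b_1[f^k]$ for large $k$. Thus Lemma \ref{lem:mean} applies on the whole support of $\chi_s$ when $s$ is small. As $k\to\infty$,
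\[
\int\chi_s\,L_kf_1^k\,dx=\int f_1^k\,L_k\chi_s\,dx\longrightarrow\frac1{d+2}\int q_1\tr(A\nabla^2\chi_sA)\,dx .
\]
By \eqref{eq:leb}, the right side tends to $\tr(A\nabla^2q_1(x_0)A)/(d+2)$ as $s\to0$. Therefore
\[
\lim_{s\to0}\lim_{k\to\infty}\int\chi_s\,\delta_k\,dx=\Lambda(A,\epsilon).
\]
Lemma \ref{lem:mean} and Jensen's inequality give $\Lambda(A,\epsilon)\ge0$ and
\[
\limsup_{s\to0}\limsup_{k\to\infty}\int\chi_s\,e_1^k\,dx\le\omega(\Lambda(A,\epsilon)).
\]
Both claims follow from \eqref{eq:inf}. \epf

We can now prove the selection theorem.

\begin{theorem}[Selection of a Kantorovich equilibrium]\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:twist} hold. Let $\beta^k\to0$ with $\beta_1^k/\beta_2^k\to w_1/w_2$, and let $f^k$ be any $\beta^k$-GBNE. Then $\{f^k\}$ is relatively compact in $\mathcal C$, and each cluster point $f$ admits a measure $\nu$ satisfying \eqref{eq:cert}. In particular, $f$ is a $w$-Kantorovich equilibrium, and all conclusions of Proposition \ref{prop:cert} hold.
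\end{theorem}

\pf By Proposition \ref{prop:exist}, we may pass to a subsequence satisfying \eqref{eq:seq}, and $f$ is a robust GBNE.

\underline{Step 1.} We construct one measure for each player. Let $E_1\subset U_1$ be a Borel set of regular points which has full measure in $U_1$. The map $T_1$ is approximately differentiable at every point of $E_1$. Hence $E_1$ is a countable union of measurable sets on which $T_1$ is Lipschitz, and the area formula applies \cite[3.1.8 and 3.2.5]{Fed}. For every Borel function $h\ge0$, it reads
\begin{equation}\label{eq:area}
w_1\int_{E_1}h(T_1(x))\,J_1(x)\,d\eta_1=w_2\int_{\Theta_2}h(y)\,\#\{x\in E_1:T_1(x)=y\}\,d\eta_2 .
\end{equation}
For $y\in D_2$ the cardinality is at most one, because $(x,y)\in\Gamma$ forces $x=T_2(y)$. By Lemma \ref{lem:jac}, the measure
\[
\nu^{(1)}:=(\mathrm{id},T_1)_\#(w_1\eta_1|_{U_1})
\]
therefore has second marginal at most $w_2\eta_2$. Likewise, $\nu^{(2)}:=(T_2,\mathrm{id})_\#(w_2\eta_2|_{U_2})$ has first marginal at most $w_1\eta_1$.

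\underline{Step 2.} We merge the two measures. Their marginals are absolutely continuous, so both are concentrated on $\Gamma_0:=\Gamma\cap(D_1\times D_2)$. Let $\nu:=\nu^{(1)}\vee\nu^{(2)}$ be their least upper bound. Both coordinate projections are injective on $\Gamma_0$, so $\nu_i=\nu^{(1)}_i\vee\nu^{(2)}_i$. This measure is at most $w_i\eta_i$, with equality on $U_i$. Thus \eqref{eq:cert} holds. \epf

\subsection{Uniqueness of the limit}

The following condition concerns only the game without the shared constraint. It is trivially satisfied when demands do not depend on the rival's strategy. Sufficient conditions on the utilities are given in \cite[Theorem 3.1]{SX}.

\begin{assumption}[Contractive demand]\label{as:contr}
There is $\gamma\in[0,1)$ such that $\|b[f]-b[f']\|_\infty\le\gamma\|f-f'\|_\infty$ for all $f,f'\in\mathcal C$.
\end{assumption}

\begin{theorem}[Uniqueness of the Kantorovich equilibrium]\label{thm:unique}
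Under Assumptions \ref{as:basic} and \ref{as:contr}, any two $w$-Kantorovich equilibria differ by a constant pair $(c,-c)$, and $c=0$ if $w_1\neq w_2$. Consequently, under Assumption \ref{as:contr} the whole sequence in Theorem \ref{thm:main} converges uniformly if $w_1\ne w_2$, and it converges modulo such constant pairs if $w_1=w_2$.
\end{theorem}

\pf \underline{Step 1.} We prove the claim for two solutions $g,g'$ of \eqref{eq:K} with the same $b$. Their midpoint $\bar g$ is also a solution. If $g_1(x)\ne g_1'(x)$, then $\bar g_1(x)<b_1(x)$, so $S_{\bar g}(x,y)=0$ for some $y$. This forces
\begin{equation}\label{eq:common}
S_g(x,y)=S_{g'}(x,y)=0 .
\end{equation}
On the relatively open set $\{g_1\ne g_1'\}$, the functions $g_1,g_1'$ thus coincide with the Lipschitz functions $Q_1^0[g],Q_1^0[g']$. At almost every $x$ in this set, both have gradient $\nabla_xR(x,y)$. So $g_1-g_1'$ is locally constant where it is nonzero. By continuity and connectedness, it is a constant $c_1$. Similarly $g_2-g_2'$ is a constant $c_2$. If either is nonzero, \eqref{eq:common} gives $c_1+c_2=0$. Equality of the objective values gives $(w_1-w_2)c_1=0$.

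\underline{Step 2.} Let $f,f'$ be $w$-Kantorovich equilibria with $m:=\|f-f'\|_\infty>0$. After relabeling, $\max(f_1'-f_1)=m$. Set
\begin{align*}
g&:=\big(f_1\vee(f_1'-\gamma m),\ f_2\wedge(f_2'+\gamma m)\big),\\
g'&:=\big(f_1'\wedge(f_1+\gamma m),\ f_2'\vee(f_2-\gamma m)\big).
\end{align*}
These pairs are feasible in \eqref{eq:K} for $b[f]$ and $b[f']$ respectively. Since $g+g'=f+f'$, both are optimal. Step 1 applied to $g$ and $f$ shows that $(f_1'-f_1-\gamma m)_+$ and $(f_2-f_2'-\gamma m)_+$ are the same constant. That constant is $(1-\gamma)m>0$. Hence $w_1=w_2$ and $f'-f=(m,-m)$. \epf

\section{Probability of violating the shared constraint}\label{sec:risk}

By \eqref{eq:viol}, the violation probability of each type is at most its risk level. The exact ratio depends on the shape of $f^k$ at the scale $r_k$, about which uniform convergence says nothing. The stability part of Lemma \ref{lem:iso} supplies this information.

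\begin{theorem}[Asymptotic violation probability]\label{thm:risk}
Let Assumptions \ref{as:basic} and \ref{as:twist} and \eqref{eq:seq} hold, and let $\nu$ be the measure constructed in Theorem \ref{thm:main}. Assume one of the following: (a) $w_1=w_2$ and the resource is scarce at $f$; (b) for $i=1,2$, almost every point of $\Theta_i$ has a neighborhood on which $b_i[f^k]\to b_i[f]$ in $C^2$. Then:
\begin{itemize}
\item[(i)] For $i=1,2$,
\[
\frac{\eta(S^k<0\,|\,\theta_i)}{\beta_i^k}\longrightarrow\Big(\frac d{d+2}\Big)^{d/2}\quad\text{in }L^1(U_i).
\]
\item[(ii)] If the resource is scarce at $f$, then
\[
\eta(S^k<0)=(\kappa_d+o(1))\min\{\beta_1^k,\beta_2^k\},
\]
and $\eta(\,\cdot\,|\,S^k<0)$ converges weakly to $\nu/\min\{w_1,w_2\}$.
\end{itemize}
\end{theorem}

\pf Part (i). It suffices to prove \eqref{eq:avg} for almost every $x_0\in U_1$. Indeed, every weak-$*$ cluster point of $\{e_1^k\}$ in $L^\infty$ then vanishes at almost all of its Lebesgue points in $U_1$, and so $\int_{U_1}e_1^k\,dx\to0$.

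Under (a), Proposition \ref{prop:cert} gives $\nu_2=w_2\eta_2$. For $(x,y)\in\Gamma_0$, the cardinality in \eqref{eq:area} equals $\mathbf 1_{E_1}(x)$. Taking $h=1$ there, we obtain
\[
w_1\int_{E_1}J_1\,d\eta_1=\nu(E_1\times\Theta_2)=w_1\eta_1(E_1).
\]
Hence $J_1=1$ a.e.\ on $U_1$, and Lemma \ref{lem:jac} gives \eqref{eq:avg}.

Under (b), Lemma \ref{lem:jac} leaves only the points with $J_1(x_0)>1$. We treat them in three steps.

\underline{Step 1.} We describe $f_2$ near $y_0=T_1(x_0)$. By \eqref{eq:area}, the preimage in $U_1$ of a null set under $T_1$ is null. Thus $T_2\circ T_1$ is the identity a.e.\ on $U_1$, and we may assume that $y_0$ is regular. The chain rule gives $J_1(x_0)J_2(y_0)=1$. So $0<J_2(y_0)<1$, and in particular $H_2$ is positive definite. By Lemma \ref{lem:jac}, $y_0\notin U_2$. As $(x_0,y_0)\in\Gamma$, it follows that $q_2(y_0)=f_2(y_0)=b_2(y_0)$.

Discarding another null set, we may assume that $y_0$ is a density point of $\{q_2=b_2\}$ and has a neighborhood as in (b). The second-order Taylor polynomial of $q_2-b_2$ at $y_0$ must then vanish. Hence
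\begin{equation}\label{eq:flat}
\nabla^2b_2(y_0)=\nabla^2q_2(y_0),\qquad b_2-f_2=(b_2-q_2)_+=o(\|y-y_0\|^2).
\end{equation}

\underline{Step 2.} We show that $h_k:=b_2[f^k]-f_2^k\ge0$ vanishes on a fixed neighborhood of $y_0$ for large $k$. Apply Lemma \ref{lem:mean} at $y_0$ with the players exchanged. By \eqref{eq:inf}, we can choose $A$ and $\epsilon$ with $\Lambda(A,\epsilon)<0$. At points where $h_k(y)>0$, (b) and \eqref{eq:flat} give
\[
0\le\delta_k(y)=\Lambda(A,\epsilon)+\ell_\epsilon^{-1}L_kh_k(y)+o(1)\qquad\text{as }(k,y)\to(\infty,y_0).
\]
Note that $L_k\|\cdot-\bar y\|^2=2\tr(A^2)/(d+2)$ for every $\bar y$. So there is $c>0$ such that, for all small $s$, all large $k$ and all $\bar y$,
\begin{equation}\label{eq:sub}
L_k\big(h_k-c\|\cdot-\bar y\|^2\big)>0\quad\text{on }\{h_k>0\}\cap B_s(y_0).
\end{equation}
By \eqref{eq:flat}, we can fix $s$ such that also $h_k\le cs^2/16$ on the closure of $B_s(y_0)$ for large $k$. Suppose that $h_k(\bar y)>0$ for some $\bar y\in B_{s/2}(y_0)$. The maximum of $h_k-c\|\cdot-\bar y\|^2$ over that closure is then positive. It is therefore attained within distance $s/4$ of $\bar y$, at a point where $h_k>0$. Once $2\tau_k\|A\|<s/4$, this contradicts \eqref{eq:sub}.

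\underline{Step 3.} We compute the ratio directly. Let $(k,x)\to(\infty,x_0)$. Let $\sigma$ and $t$ be a tail measure and its threshold at $x$, and let $m:=\min_yS^k(x,y)$. The set $\{S^k(x,\cdot)\le t\}$ shrinks to the interior point $y_0$. By Step 2, $S^k(x,\cdot)$ is $C^2$ near $y_0$, and its Hessian tends to $H_2$ uniformly on any shrinking neighborhood of $y_0$. Taylor's formula at the minimizer shows that $t>m$ and
\[
\eta\big(S^k\le m+v\,\big|\,x\big)=(C+o(1))\,v^{d/2}\qquad\text{uniformly for }0<v\le t-m,
\]
with a constant $C>0$. The same holds for the strict sublevel sets. Under $\sigma$, the variable $(S^k(x,\cdot)-m)/(t-m)\in[0,1]$ therefore converges in law to $\|Z\|^2$. Since $x$ is rationed, $\int S^k(x,\cdot)\,d\sigma=0$, and so $-m/(t-m)\to d/(d+2)$. Thus $\sigma(S^k(x,\cdot)<0)\to\kappa_d$. By \eqref{eq:viol}, $e_1^k(x)\to0$, which implies \eqref{eq:avg}.

Part (ii). The measures $(\kappa_dr_k^d)^{-1}\eta|_{\{S^k<0\}}$ have bounded mass by \eqref{eq:viol}. Let $\nu'$ be a weak cluster point. It is concentrated on $\Gamma$, because $S^k\to S_f\ge0$ uniformly. By Part (i), $\nu'_i=w_i\eta_i=\nu_i$ on the relatively open set $U_i$. Since $\Gamma$ is a graph over each $D_i$, the measures $\nu'$ and $\nu$ agree on $U_1\times\Theta_2$ and on $\Theta_1\times U_2$. By scarcity, these two sets cover $\Gamma$. Hence $\nu'=\nu$. Finally, $\nu(\Theta)=\min\{w_1,w_2\}$ by Proposition \ref{prop:cert}. \epf

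\section{Examples and comparison with chance constraints}\label{sec:examples}

We first compute the selected equilibrium in closed form.

\begin{example}[Cournot game, continued]\rm
In Example \ref{ex:cournot}, let $\beta\to0$ with $2\beta_1/\beta_2\to\lambda\in(1,2)$, and take $w=(\lambda,2)$. Put
\[
f_1(x)=20+(\lambda-1)\big(\lambda-(x-1)^2\big),\qquad
f_2(y)=30-\frac{\lambda-1}\lambda\big(\lambda^2-(y-1)^2\big)_+ .
\]
Then $S_f\ge\lambda^{-1}\big(\lambda(x-1)-(y-1)\big)^2$, with equality for $y\le1+\lambda$. The image of $w_1\eta_1$ under $x\mapsto(x,1+\lambda(x-1))$ satisfies \eqref{eq:cert}. By Theorems \ref{thm:main} and \ref{thm:unique}, all $\beta$-GBNEs converge uniformly to $f$, whatever the correlation of the types. By Theorem \ref{thm:risk}, the resource is overdrawn with probability $\beta_1/\sqrt3+o(\beta_1)$.
\end{example}

Some condition on $R_{xy}$ is needed for any selection. In the original game of \cite{TX}, where $R\equiv50$, every split $(c,50-c)$ with $c\in[20,30]$ is a $\beta$-GBNE for every $\beta$. The role of Assumption \ref{as:twist} goes further, as a comparison with chance constraints shows. Call $f$ a \emph{chance-constrained $\beta$-GBNE} if \eqref{eq:cvar} is replaced by
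\[
\eta\big(a_i+f_{-i}(\theta_{-i})>R(\theta)\,\big|\,\theta_i\big)\le\beta_i .
\]
Here the restriction of $\eta$ to the violation set is itself a transport plan, as in the duality theory for transport with capacity constraints \cite{KMS}.

\begin{proposition}[Chance constraints]\label{prop:chance}
Let Assumption \ref{as:basic} hold. Assume: (a) the types are independent; (b) the matrix $R_{xy}$ is nonzero almost everywhere. Then chance-constrained $\beta$-GBNEs exist, and the conclusions of Theorem \ref{thm:main} hold for them.
\end{proposition}

\pf Equation \eqref{eq:fixed} holds with $Q_1^\beta[f](x)$ replaced by the largest $\beta_1$-quantile of $R(x,\cdot)-f_2$ under $\eta_2$, and similarly for player 2. This quantile is $1$-Lipschitz in the supremum norm of $R(x,\cdot)-f_2$. Existence and relative compactness follow as in Proposition \ref{prop:exist}.

For every $f\in\mathcal F$, the set $\{S_f=0\}$ is null. Otherwise it has a density point at which $h^TR_{xy}h'\neq0$ for some vectors $h,h'$. Arbitrarily near this point and for arbitrarily small $s>0$, the set contains four points $\{x,x+sh\}\times\{y,y+sh'\}$. The alternating sum of $R$ over them vanishes, which contradicts $h^TR_{xy}h'\ne0$.

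At an equilibrium $f^k$ we thus have $\eta(S_{f^k}<0\,|\,\theta_i)\le\beta_i^k$, with equality for almost every $\theta_i$ such that $f_i^k<b_i[f^k]$. Let $f^k\to f$ uniformly. Then $f\le b[f]$, and $S_f\ge0$ because $\eta$ has full support. Every compact subset of $U_i$ eventually lies in $\{f_i^k<b_i[f^k]\}$. Hence any weak cluster point of $(w_1/\beta_1^k)\,\eta|_{\{S_{f^k}<0\}}$ satisfies \eqref{eq:cert}. \epf

The last example shows that the analogous statement for CVaR is false.

\begin{example}[CVaR and chance constraints select opposite splits]\rm
Let $\theta_1=(x,\xi)\in[0,1]^2$ and $\theta_2=y\in[0,1]$ be independent and uniform. Set
\[
u_i=\sqrt{a_i},\qquad\bar a_i=30,\qquad R=50+\xi\sin^2\pi(x-y),\qquad\beta_2=\tfrac{21}{20}\beta_1 .
\]
Then $b_i\equiv30$, and the constant robust GBNEs are the splits $(c,50-c)$ with $c\in[20,30]$.

A feasible pair in \eqref{eq:K} satisfies $g_1(x,\xi)\le50-g_2(x)$. Its value is thus at most $50w_1+(w_2-w_1)\int g_2\,d\eta_2$. Since $w_2>w_1$, the only solution is $(20,30)$. By Proposition \ref{prop:chance}, all chance-constrained equilibria converge to $(20,30)$ as $\beta_1\to0$.

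We claim that all CVaR equilibria converge to $(30,20)$. Let
\[
c_\beta:=\frac1{\beta_1}\int_{-\beta_1/2}^{\beta_1/2}\sin^2\pi s\,ds=\frac{\pi^2\beta_1^2}{12}+O(\beta_1^4).
\]
Let $f$ be a $\beta$-GBNE, put $m:=\max f_2$, and suppose that $m\ge20+c_\beta$. Then \eqref{eq:fixed} gives $f_1(x,\xi)\ge50-m+\xi c_\beta$. Put $\zeta(\xi):=\frac{31}{20}-\xi$. For each $y$ and small $\beta_1$, the set
\[
K_y:=\big\{(x,\xi):\operatorname{dist}(x-y,\mathbb Z)\le\beta_1\zeta(\xi)/2\big\}
\]
has probability $\beta_2$, so the uniform law on it belongs to $\mathcal P_2^\beta(y)$. Therefore
\begin{align*}
\beta_2\big(f_2(y)-m\big)&\le\int_{K_y}\xi\big(\sin^2\pi(x-y)-c_\beta\big)\,dx\,d\xi\\
&=\frac{\pi^2\beta_1^3}{12}\int_0^1\xi\,(\zeta^3-\zeta)\,d\xi+O(\beta_1^5).
\end{align*}
The last integral equals $-947/48000$. For small $\beta_1$ we obtain $f_2(y)<m$ for every $y$, a contradiction. Hence $f_2<20+c_\beta$. Using \eqref{eq:fixed} and $R\ge50$ once more, we conclude that
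\[
30-c_\beta<f_1\le30,\qquad20\le f_2<20+c_\beta ,
\]
which proves the claim.
\end{example}

\end{document}
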